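\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\title{A Short Regret Proof for Constrained Reinforcement Learning:\\ Posterior Sampling Without Confidence Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Bayesian regret bound of Provodin, Gajane, Pechenizkiy and Kaptein for posterior sampling in average-cost Constrained Markov Decision Processes (CMDPs). With $S$ states, $A$ actions and hitting time at most $H$, the regret of every cost component is at most $10HS\sqrt{AT\log(AT)}$. The proof needs no feasibility analysis, cover times or confidence sets. Its one statistical estimate comes from the fact that a likelihood ratio has mean at most one. The original statement needs a correction: its definition of regret takes the positive part of each realized term, and that quantity can be linear in $T$ for every algorithm. We prove the bound for the usual regret, which is what the original proof works with, and we also prove valid versions with positive parts.
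\end{abstract}

\section{Introduction}

A reinforcement learning agent often has to minimize one cost while keeping several others within a budget. The standard model for this task is the Constrained Markov Decision Process (CMDP) \citep{altman}. When the transitions are unknown, the agent must learn them as it acts, and it is judged both by its excess cost and by how far it overspends each budget.

\emph{Posterior sampling} \citep{thompson} is a particularly simple way to do this. The agent draws a model from its posterior and, for a while, follows the policy that is optimal in that model. \citet{provodin23} proposed such an algorithm, \textsc{PSConRL}, for the infinite-horizon average-cost setting. Their main theorem bounds the Bayesian regret of each cost component by
\begin{equation}\label{eq:original}
O\big(HS\sqrt{AT\log(AT)}+H\sqrt T\log S\big).
\end{equation}

The analysis is less simple than the algorithm, and it has two layers. The first deals with samples in which the constraints cannot be met, through a perturbation bound for Markov chains and the cover time of the uniform policy. The second is the unconstrained analysis of \citet{ouyang}. It rests on a sampling identity at stopping times and on the confidence sets of \citet{jaksch}, which in turn rest on an $\ell_1$ deviation inequality.

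\textbf{Our main contribution} is a proof, for the same algorithm under the same assumptions, that removes the first layer and shortens the second. The first layer is unnecessary because a posterior sample has the same law as the true model, and so is feasible almost surely. In the second layer, we let the agent draw a sample at every step and discard those it does not need, so that the sampling identity is used only at fixed times. One sum of likelihood ratios then controls the errors of all these samples at once, in expectation, and no failure events arise. We keep the regret decomposition and the treatment of episodes of \citet{ouyang}, and prove them in a few lines. Beyond elementary probability and finite Markov chains, we quote only Pinsker's inequality.

As printed, the theorem of \citet{provodin23} is false, because of a positive part in its definition of regret. Their proof drops this positive part, and our theorem concerns the quantity that their proof estimates. Section~\ref{sec:rl} gives the details.

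Sections~\ref{sec:problem} and~\ref{sec:algorithm} set out the problem, the algorithm and the theorem. Section~\ref{sec:analysis} contains the entire proof. Section~\ref{sec:examples} gives counterexamples to other readings of the statement, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes. The appendix contains two extensions on which the main proof does not depend.

\section{Problem formulation}\label{sec:problem}

\subsection{Constrained Markov Decision Processes}

A CMDP consists of a set $\cS$ of $S$ states, a set $\cA$ of $A$ actions, a transition function $p$, costs $c_0,\dots,c_m:\cS\times\cA\to[0,1]$, and thresholds $\tau_1,\dots,\tau_m\in[0,1]$. We write $x=(s,a)$ for a state-action pair and $p(x)=p(\cdot|x)$ for the law of the next state. A \emph{policy} $\pi$ is stationary and may be randomized. Its \emph{loss} for a cost $c$, from a fixed initial state, is
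\[
J^\pi(c;p)=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E^\pi_p\,c(x_t),\qquad x_t=(s_t,a_t).
\]
We call $p$ \emph{feasible} if some policy meets all the constraints, and we then put
\begin{equation}\label{eq:cmdp}
J^*(p)=\min\big\{J^\pi(c_0;p):\ J^\pi(c_i;p)\le\tau_i\text{ for }i=1,\dots,m\big\}.
\end{equation}

The CMDP is \emph{communicating} if each state can be reached from each other state under some policy. Let $\sigma_{sz}$ be the number of steps needed to reach $z$ from $s$. As in \citet{provodin23}, let $\Pi_{\rm finite}$ be the set of policies with $\E^\pi_p\sigma_{sz}<\infty$ for all $s,z$, and let $\Omega_*$ be the set of communicating $p$ such that
\[
\E^\pi_p\sigma_{sz}\le H\qquad\text{for all }s,z\in\cS\text{ and }\pi\in\Pi_{\rm finite}.
\]
We take $S\ge2$, since otherwise there is nothing to learn. Hence $H\ge1$.

Logarithms are natural unless a base is shown. For distributions $r,r'$ on $\cS$, let $d(r,r')=\frac12\|r-r'\|_1\le1$. Then $(r-r')\cdot v\le H\,d(r,r')$ for all $v\in[0,H]^{\cS}$. Pinsker's inequality \citep[Lemma 11.6.1]{cover} states that
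\[
\KL(r\|r')=\sum_s r(s)\log\frac{r(s)}{r'(s)}\ge2\,d(r,r')^2 .
\]

\subsection{The reinforcement learning problem}\label{sec:rl}

The true transition function $p_*$ is drawn from a prior $f_1$. The agent knows the prior, the costs and the thresholds, but not $p_*$, $H$ or the horizon $T$. With benchmarks $b_0=J^*(p_*)$ and $b_i=\tau_i$ for $i\ge1$, the Bayesian regret of component $i$ is
\begin{equation}\label{eq:regret}
BR(T;c_i)=\E\sum_{t=1}^T\big(c_i(x_t)-b_i\big).
\end{equation}
The expectation is over $p_*$, the transitions and the agent's randomization.

\citet{provodin23} print the definition $BR_+(T;c_i)=\E\sum_t(c_i(x_t)-b_i)_+$, where $y_+=\max\{y,0\}$. This charges for the ordinary fluctuation of a cost about its mean, so it can be linear in $T$ even when $p_*$ is known (Example~\ref{ex:plus}). Their proof replaces it by \eqref{eq:regret} at the start of the computations in their Appendices A.3 and A.4. An upper bound on \eqref{eq:regret} of course also bounds its positive part. Appendix~\ref{app:plus} shows what remains true when the positive part is moved inside the expectation or the sum.

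\subsection{Assumptions}

We use the two assumptions of \citet{provodin23}, omitting their requirement that $\bar\pi$ induce an irreducible and aperiodic chain.

\begin{assumption}\label{as:hit}
The prior $f_1$ is supported in $\Omega_*$.
\end{assumption}

\begin{assumption}\label{as:slater}
There are $\gamma>0$ and an unknown policy $\bar\pi$, which may depend on $p_*$, with $J^{\bar\pi}(c_i;p_*)\le\tau_i-\gamma$ for $i=1,\dots,m$.
\end{assumption}

Since $p_*$ is random, Assumption~\ref{as:slater} is an almost sure statement. Our proof uses only its consequence that $p_*$ is feasible almost surely. This much is needed even to define the regret, which averages $J^*(p_*)$ over the prior. Imposing the assumption on just one realization of $p_*$ would make the theorem false (Example~\ref{ex:slater}).

\section{Posterior sampling algorithm}\label{sec:algorithm}

We recall the \textsc{PSConRL} algorithm of \citet{provodin23}.

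\paragraph{Linear programming in CMDP.}
The agent plans in a model $p$ by solving a linear program over probability distributions $\mu$ on $\cS\times\cA$:
\begin{equation}\label{eq:lp}
\min_\mu\ \mu\cdot c_0\quad\text{s.t.}\quad \mu\cdot c_i\le\tau_i\ \ (1\le i\le m),\qquad \sum_a\mu(s,a)=\sum_x\mu(x)p(s|x)\ \ (s\in\cS).
\end{equation}
It then uses the policy $\pi(a|s)\propto\mu(s,a)$. Ties are broken by a fixed measurable rule.

\paragraph{Bayes rule.}
The posterior $f_t$ is the law of $p_*$ given the history up to the observation of $s_t$. It is updated by $f_{t+1}(dp)\propto p(s_{t+1}|x_t)f_t(dp)$.

\paragraph{Algorithm description.}
Let $N_t(x)$ count the visits to $x$ before time $t$. Episode $k$ starts at time $t_k$ and has length $T_k=t_{k+1}-t_k$, where $t_1=1$, $T_0=1$ and\footnote{This is the rule of \citet{ouyang}. \citet{provodin23} state that they use it, but misprint its inequalities.}
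\begin{equation}\label{eq:stop}
t_{k+1}=\min\big\{t>t_k:\ t>t_k+T_{k-1}\ \text{ or }\ N_t(x)>2N_{t_k}(x)\text{ for some }x\big\}.
\end{equation}

\begin{algorithm}[ht]
\caption{\textsc{PSConRL} \citep{provodin23}}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=1,2,\dots$}
\STATE Draw $p_k$ from $f_{t_k}$.
\STATE If \eqref{eq:lp} is feasible for $p_k$, solve it to get $\pi_k$. Otherwise let $\pi_k$ be the uniform policy.
\STATE Draw $a_t$ from $\pi_k(\cdot|s_t)$ and update the posterior, for $t_k\le t<t_{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Main result.}
We prove the following form of \eqref{eq:original}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:hit} and~\ref{as:slater}, for every $T\ge2$, Algorithm~\ref{alg} satisfies
\[
BR(T;c_i)\le10\,HS\sqrt{AT\log(AT)},\qquad i=0,\dots,m .
\]
\end{theorem}

\begin{remark}
The prior may correlate the transitions of different pairs arbitrarily, and no relation between $T$ and $\gamma$ is required. The second term of \eqref{eq:original} is not needed for $T\ge2$. For $T=1$ the regret is at most $1$, so \eqref{eq:original} is trivial.
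\end{remark}

\section{Theoretical analysis}\label{sec:analysis}

Write $U=S\sqrt{AT\log(AT)}$. Let $K$ be the number of episodes begun by time $T$, and cut the last one short by setting $t_{K+1}=T+1$.

Let the agent draw a fresh sample $q_t$ from $f_t$ at \emph{every} step and use only the samples $p_k=q_{t_k}$. This does not change the algorithm. Let $\cF_t$ be generated by $s_1,\dots,s_t$ and by the actions and samples before time $t$. For each fixed $t$, by construction,
\begin{equation}\label{eq:ps}
\text{given $\cF_t$, the models $q_t$ and $p_*$ are independent and have the same law.}
\end{equation}
Let $\cG_t$ be generated by $\cF_t$, $q_t$ and $p_*$. Given $\cG_t$, the action $a_t$ is drawn from the current policy, and then $s_{t+1}$ is drawn from $p_*(x_t)$.

We first need the Bellman equation, with a bounded bias, for an arbitrary policy.

\begin{lemma}[Bias lemma]\label{lem:bias}
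Let $p\in\Omega_*$. Every policy $\pi$ induces an irreducible chain, and for every cost $c$ with values in $[0,1]$ there is $v\in[0,H]^{\cS}$ such that
\begin{equation}\label{eq:bellman}
J^\pi(c;p)+v(s)=\sum_a\pi(a|s)\big(c(s,a)+p(s,a)\cdot v\big)\qquad\text{for all }s.
\end{equation}
\end{lemma}

\begin{proof}
If all $\pi(a|s)$ are positive, the chain is irreducible because $p$ is communicating. Then $\pi\in\Pi_{\rm finite}$, so $\E^\pi_p\min\{\sigma_{sz},n\}\le H$ for all $s,z,n$. The left side is a polynomial in $\pi$, so this inequality extends to every policy by continuity. Hence every policy has $\E^\pi_p\sigma_{sz}\le H$ and an irreducible transition matrix $P$.

The kernel of $I-P$ consists of the constants, so its range consists of all vectors with stationary mean zero. Since $J^\pi(c;p)$ is the stationary mean of the cost, \eqref{eq:bellman} has a solution $v$. Shift it so that its minimum is $0$, attained at $z$. Iterating \eqref{eq:bellman} from $s$ until $z$ is reached shows that $v(s)$ is the expected sum of $c(x_t)-J^\pi(c;p)$ over these $\sigma_{sz}$ steps. This is at most $H$.
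\end{proof}

By irreducibility, the distributions $\mu$ satisfying the last constraint in \eqref{eq:lp} are exactly the stationary state-action distributions of policies, and $J^\pi(c;p)=\mu\cdot c$. So \eqref{eq:lp} solves \eqref{eq:cmdp} for $p\in\Omega_*$. Now \eqref{eq:ps} implies that each $q_t$ has unconditional law $f_1$. Almost surely, therefore, every sample lies in $\Omega_*$ and is feasible, and
\begin{equation}\label{eq:feasible}
J^{\pi_k}(c_0;p_k)=J^*(p_k),\qquad J^{\pi_k}(c_i;p_k)\le\tau_i\quad(1\le i\le m).
\end{equation}

The next lemma takes the place of confidence sets.

\begin{lemma}[Likelihood lemma]\label{lem:lik}
Let $Z=\max_{t\le T}\max_x\,(N_t(x)+1)\,d\big(q_t(x),p_*(x)\big)^2$. Then $\E Z\le6S\log(AT)$.
\end{lemma}

\begin{proof}
Let $R$ be the set of empirical distributions of nonempty lists of fewer than $T$ states. Each is determined by $S$ counts in $\{0,\dots,T-1\}$, so $|R|\le T^S$. For a model $q$, put
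\[
L_t(q)=\sum_x\sum_{r\in R}\ \prod_{u<t:\ x_u=x}\frac{r(s_{u+1})}{q(s_{u+1}|x)},
\]
with $L_t(q)=\infty$ if a denominator vanishes. When $q=p_*$, the factor indexed by $u$ has mean at most $\sum_s r(s)=1$ given $\cG_u$ and $a_u$. So each product has mean at most one, and \eqref{eq:ps} gives
\[
\E L_t(q_t)=\E L_t(p_*)\le SA\,T^S .
\]

Fix $t\le T$ and $x$, and write $N=N_t(x)$ and $\delta=d(q_t(x),p_*(x))$. If $N\ge1$, let $r\in R$ be the empirical distribution of the $N$ states that followed $x$. The term of $L_t(q)$ indexed by $(x,r)$ equals $\exp(N\,\KL(r\|q(x)))$. One of $q_t(x)$ and $p_*(x)$ is at distance at least $\delta/2$ from $r$, so Pinsker's inequality gives
\[
e^{N\delta^2/2}\le L_t(q_t)+L_t(p_*).
\]
This also holds for $N=0$, since an empty product is $1$. As $\delta\le1$, it follows that $e^{(Z-1)/2}\le\sum_{t\le T}(L_t(q_t)+L_t(p_*))$. By Jensen's inequality and $2S\le T^S$,
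\[
\E Z\le1+2\log\big(2SA\,T^{S+1}\big)\le1+(4S+2)\log(AT)\le6S\log(AT).\qedhere
\]
\end{proof}

The last lemma condenses a counting argument of \citet{ouyang}.

\begin{lemma}[Number of episodes]\label{lem:episodes}
$K\le\frac32U$.
\end{lemma}

\begin{proof}
The $K$ positive integers $T_0,\dots,T_{K-1}$ sum to $t_K\le T$. By \eqref{eq:stop}, for $1\le k<K$ we have $T_k=T_{k-1}+1$ unless episode $k$ doubles $N_t(x)+1$ for some $x$. This happens at most $M=SA\log_2T$ times. So the sequence splits into at most $M+1$ strictly increasing runs. A run of $n$ terms has sum at least $n^2/2$, so the Cauchy--Schwarz inequality gives $K^2\le2(M+1)T\le3MT\le\frac94U^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a cost $c$, and let $v_k$ be the bias from Lemma~\ref{lem:bias} for $p_k$, $\pi_k$ and $c$. For a time $t$, let $k$ denote its episode and put $\varepsilon_t=d(p_k(x_t),p_*(x_t))$. By \eqref{eq:bellman},
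\begin{equation}\label{eq:step}
\E\big[c(x_t)-J^{\pi_k}(c;p_k)\,\big|\,\cG_t\big]
=\E\big[v_k(s_t)-v_k(s_{t+1})+\big(p_*(x_t)-p_k(x_t)\big)\cdot v_k\,\big|\,\cG_t\big].
\end{equation}
The differences $v_k(s_t)-v_k(s_{t+1})$ telescope to at most $H$ in each episode, and the last term is at most $H\varepsilon_t$.

If time $t$ is the $j$th visit to $x_t$, then $j=N_t(x_t)+1\le2(N_{t_k}(x_t)+1)$ by \eqref{eq:stop}, so $\varepsilon_t\le\sqrt{2Z/j}$. Summing over $j$ and then over pairs,
\[
\sum_{t=1}^T\varepsilon_t\le\sum_x\sqrt{8Z\,N_{T+1}(x)}\le\sqrt{8Z\,SAT}.
\]
By Lemma~\ref{lem:lik}, the right side has mean at most $\sqrt{48}\,U\le7U$. Summing \eqref{eq:step} over $t\le T$ and using Lemma~\ref{lem:episodes}, we get
\begin{equation}\label{eq:key}
\E\sum_{k=1}^K\sum_{t=t_k}^{t_{k+1}-1}\big(c(x_t)-J^{\pi_k}(c;p_k)\big)\le H\,\E\Big[K+\sum_{t=1}^T\varepsilon_t\Big]\le\tfrac{17}2HU .
\end{equation}

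\paragraph{Regret of the main cost.}
Take $c=c_0$. By \eqref{eq:feasible}, $BR(T;c_0)$ is the left side of \eqref{eq:key} plus $\E\sum_kT_kD_k$, where $D_k=J^*(p_k)-J^*(p_*)\in[-1,1]$. Following \citet{ouyang}, we replace $T_k$ by $T_{k-1}+1$, which is known before $p_k$ is drawn. The numbers $T_{k-1}+1-T_k$ are nonnegative and sum to $K+T_0-T_K\le K$. Hence
\begin{equation}\label{eq:shift}
\sum_{k=1}^KT_kD_k\le K+\sum_{k=1}^K(T_{k-1}+1)D_k .
\end{equation}
The last sum is $\sum_{t\le T}w_t\,(J^*(q_t)-J^*(p_*))$, where $w_t=T_{k-1}+1$ if $t=t_k$ and $w_t=0$ if no episode starts at $t$. Since $w_t$ is $\cF_t$-measurable, each term has mean zero by \eqref{eq:ps}. Thus $BR(T;c_0)\le\frac{17}2HU+\frac32U\le10HU$.

\paragraph{Regret of the auxiliary costs.}
Take $c=c_i$ with $i\ge1$. Then \eqref{eq:feasible} and \eqref{eq:key} give $BR(T;c_i)\le\frac{17}2HU$. \qed

\section{Counterexamples}\label{sec:examples}

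Two small examples justify the way we have stated the theorem. In both, $\cS=\cA=\{0,1\}$ and $m=1$. The model $p^\theta$ moves to state $1$ with probability $\theta$, whatever the state and action. Its expected hitting times are $1/\theta$ and $1/(1-\theta)$.

\begin{example}[The printed regret can be linear]\label{ex:plus}
Let $p_*=p^{1/2}$ be known, $c_0(s,a)=c_1(s,a)=s$ and $\tau_1=3/4$. Both assumptions hold, with $H=2$ and $\gamma=1/4$, and $J^*(p_*)=1/2$. The states $s_2,s_3,\dots$ are fair coin flips. So every algorithm has $BR_+(T;c_0)\ge(T-1)/4$ and $BR_+(T;c_1)\ge(T-1)/8$.
\end{example}

\begin{example}[One feasible realization is not enough]\label{ex:slater}
Let $c_0(s,a)=a$, $c_1(s,a)=s$ and $\tau_1=1/2$. The prior gives mass $\eta<1/2$ to $p^{1/4}$, which is feasible with margin $1/4$, and the rest to $p^{3/4}$, which is infeasible. If we average over the prior, $BR(T;c_0)$ is undefined and $BR(T;c_1)$ is linear in $T$ for every algorithm. Conditioning on $p_*=p^{1/4}$ does not rescue the bound. For fixed $T$, the posterior odds of $p^{1/4}$ never exceed $3^T\eta/(1-\eta)$. As $\eta\to0$, Algorithm~\ref{alg} therefore plays uniformly throughout with probability tending to one, and its conditional regret for $c_0$ tends to $T/2$.
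\end{example}

A valid bound for priors that contain infeasible models is given in Appendix~\ref{app:infeasible}.

\section{Related work}\label{sec:related}

The Bayesian analysis of posterior sampling usually transfers a confidence set from the true model to the sampled one. This method is due to \citet{russo} for bandits and \citet{osband} for episodic MDPs. \citet{goo} recently refined it to obtain the minimax leading rate in the finite-horizon setting. The closest work to ours is \citet{ouyang}, who carried the method over to average-cost MDPs. The decomposition \eqref{eq:step}, the replacement \eqref{eq:shift} and the idea of Lemma~\ref{lem:episodes} come from that paper. The summation over visits goes back at least to \citet{jaksch}.

The ingredients of Lemma~\ref{lem:lik} are classical. Counting empirical distributions is the method of types \citep[Chapter 11]{cover}. \citet{jonsson} use mixtures of likelihood ratios to build confidence sets for transitions, and bounding an expected maximum by a sum of exponentials is standard \citep[Section 2.5]{blm}. Our step is to apply the sampling identity to the sum of likelihood ratios itself, so that no confidence set is ever formed. Table~\ref{tab} compares the two proofs.

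\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Step & \citet{provodin23} and its cited lemmas & This work\\
\midrule
Sampling identity & at stopping times & at fixed times\\
Feasibility of samples & perturbation bound, lower bound on $\gamma$ & $q_t$ has law $f_1$\\
Uniform exploration & hitting and cover times & never occurs\\
Transition error & confidence sets and failure events & Lemma~\ref{lem:lik}\\
Bias bound & quoted from unconstrained MDPs & Lemma~\ref{lem:bias}, all policies\\
Episode lengths & lemmas of \citet{ouyang} & same ideas, condensed\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs.}\label{tab}
\end{table}

For constrained problems, \citet{kalagarla} study finite-horizon posterior sampling with a prior supported on strictly feasible models, and note that such an assumption is needed for the problem to be feasible. We observe that the hypotheses of \citet{provodin23} already contain it. \citet{agarwal} treat ergodic average-reward CMDPs, with hitting times bounded over all policies. The proof of Lemma~\ref{lem:bias} shows that Assumption~\ref{as:hit} implies such a bound, so $\Omega_*$ excludes many communicating CMDPs, whatever the value of $H$. Later, \citet{provodin24} changed the exploration step of the algorithm and stated a bound in terms of the diameter. We make no claim about that version.

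\section{Conclusion}\label{sec:conclusion}

The regret bound for \textsc{PSConRL} follows from the Bellman equation, one likelihood ratio estimate and a count of episodes. The constraints add no difficulty, because the sampled model inherits feasibility from the prior. Lemma~\ref{lem:lik} does not depend on how the agent chooses its actions, so it can be reused for other posterior sampling algorithms in finite MDPs.

\appendix

\section{Extensions of Section~\ref{sec:analysis}}

Both extensions use the following observation. The proof of \eqref{eq:key} does not use feasibility, and it is unchanged if the cost in episode $k$ is a function $g_k:\cS\times\cA\to[0,1]$ determined by $p_*$ and $p_k$.

\subsection{Regret with positive parts}\label{app:plus}

The positive part can stay inside the sum if the realized cost is replaced by the loss of the current policy, as in \citet{efroni}. Put
\[
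SR(T;c_i)=\E\sum_{k=1}^KT_k\big(J^{\pi_k}(c_i;p_*)-b_i\big)_+ .
\]

\begin{proposition}\label{prop:plus}
Under the hypotheses of Theorem~\ref{thm:main},
\[
SR(T;c_0)\le(12+10/\gamma)HU,\qquad SR(T;c_i)\le10HU\quad(1\le i\le m).
\]
Moreover, $\E\big(\sum_{t\le T}(c_i(x_t)-b_i)\big)_+\le SR(T;c_i)+3HU$ for $0\le i\le m$.
\end{proposition}

\begin{proof}
Let $\mu_k^*$ and $\mu_k$ be the stationary state-action distributions of $\pi_k$ under $p_*$ and $p_k$. Let $g_k$ be the indicator of $\{x:\mu_k^*(x)>\mu_k(x)\}$, so that $\delta_k=(\mu_k^*-\mu_k)\cdot g_k$ is their total variation distance. If we write \eqref{eq:step} with $p_*$ in place of $p_k$, its last term vanishes, and telescoping gives
\[
\E\sum_{k=1}^K\sum_{t=t_k}^{t_{k+1}-1}\big(\mu_k^*\cdot g_k-g_k(x_t)\big)\le H\,\E K .
\]
Adding \eqref{eq:key} for the costs $g_k$ yields $\E\sum_kT_k\delta_k\le10HU$. For $i\ge1$ we have $\mu_k^*\cdot c_i\le\tau_i+\delta_k$, which gives the bound on $SR(T;c_i)$.

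For $c_0$ we use the standard device of mixing with the strictly feasible policy \citep[see, e.g.,][]{kalagarla}. Let $\bar\mu$ be the stationary state-action distribution of $\bar\pi$ under $p_*$. Then $(\gamma\mu_k^*+\delta_k\bar\mu)/(\gamma+\delta_k)$ satisfies the constraints of \eqref{eq:lp} for $p_*$. So $\Delta_k=\mu_k^*\cdot c_0-J^*(p_*)$ is at least $-\delta_k/\gamma$, and
\[
(\Delta_k)_+\le\Delta_k+\delta_k/\gamma\le D_k+(1+1/\gamma)\delta_k .
\]
Multiply by $T_k$, sum, and use the bound $\E\sum_kT_kD_k\le\frac32U$ from the main proof.

Finally, let $v_k$ be the bias for $p_*$, $\pi_k$ and $c_i$. The variables $\xi_t=c_i(x_t)-\mu_k^*\cdot c_i+v_k(s_{t+1})-v_k(s_t)$ are martingale differences bounded by $2H$, so $\E|\sum_t\xi_t|\le2H\sqrt T\le\frac32HU$. The last claim follows from
\[
\sum_t\big(c_i(x_t)-b_i\big)\le\sum_kT_k(\mu_k^*\cdot c_i-b_i)_++HK+\Big|\sum_t\xi_t\Big|.\qedhere
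\]
\end{proof}

\begin{remark}
Some dependence on $\gamma$ is necessary for $SR(T;c_0)$. In the setting of Section~\ref{sec:examples}, let the prior be uniform on $p^{1/2}$ and $p^{1/2+\eta}$, with $\eta\le1/6$. Let $c_0(s,a)=a$, $c_1(s,a)=s/2+\eta(1-a)$ and $\tau_1=1/4+\eta$. The assumptions hold with $H=3$ and $\gamma=\eta/2$, and the two optimal losses are $0$ and $1/2$. Let $I_k$ indicate that $p_*=p^{1/2}$ and $p_k=p^{1/2+\eta}$, in which case $\Delta_k\ge1/2-\eta$. For fixed $T$ and $\eta\to0$, the posterior weights tend to $1/2$ uniformly over histories. So \eqref{eq:ps} and \eqref{eq:shift}, with $-I_k$ in place of $D_k$, give $\E\sum_kT_kI_k\ge(1/4-o(1))T-\frac32U$. Hence $\liminf_{\eta\to0}SR(T;c_0)\ge T/8-U$.
\end{remark}

\subsection{Priors that contain infeasible models}\label{app:infeasible}

If the prior contains infeasible models, one can still count the regret on the event $F$ that $p_*$ is feasible. The uniform policy is now used, at an additional cost that is logarithmic in $T$.

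\begin{proposition}
Let Assumption~\ref{as:hit} hold, and let Assumption~\ref{as:slater} hold almost surely on $F$, with $\gamma\le1$. Then, for $T\ge2$ and $0\le i\le m$,
\[
\E\Big[\one_F\sum_{t=1}^T\big(c_i(x_t)-b_i\big)\Big]\le12HU+O\big(H^3S^2A\log(AT)/\gamma^2\big).
\]
The right side is $O(HU)$ once $T\ge(H/\gamma)^4S^2A\log(AT)$.
\end{proposition}

\begin{proof}
In the main proof, multiply the cost and $D_k$ by the indicator that $p_*$ and $p_k$ are both feasible. The new $D_k$ is antisymmetric in the two models, so it still has conditional mean zero by \eqref{eq:ps}. These episodes therefore contribute at most $10HU$. Call an episode \emph{bad} if $p_*$ is feasible and $p_k$ is not. It remains to bound the expected total length of the bad episodes.

In a bad episode, $J^{\bar\pi}(c_j;p_k)-J^{\bar\pi}(c_j;p_*)>\gamma$ for some $j\ge1$. Average \eqref{eq:bellman} for $p_*$, $\bar\pi$ and $c_j$ over the stationary distribution of $\bar\pi$ under $p_k$. This writes the difference as an average of the numbers $(p_k(x)-p_*(x))\cdot v$. So the pair $(y_k,\alpha_k)$ at which the two models differ most has distance at least $\gamma/H$. By \eqref{eq:stop} and the definition of $Z$, throughout the episode
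\begin{equation}\label{eq:few}
N_t(y_k,\alpha_k)\le2H^2Z/\gamma^2 .
\end{equation}

Let $P$ be the transition matrix of the uniform policy under $p_*$, and let $h(s)\in[0,H]$ be its expected time to reach $y_k$ from $s$. Then $1\le h(s)-(Ph)(s)+(H+1)\one\{s=y_k\}$ for all $s$. By telescoping, the expected total length of the bad episodes is at most $H\,\E K+(H+1)\,\E V$, where $V$ counts the times $t$ in bad episodes with $s_t=y_k$.

Let $V_t(s)$ count the visits to $s$ before time $t$ in episodes with an infeasible sample. The action at such a visit is uniform, and $(1-\frac1{2A})e^{1/(2A)}\le1$. So $W_t(s,a)=2^{-N_t(s,a)}e^{V_t(s)/(2A)}$ is a supermartingale that starts at $1$. By Jensen's inequality, $Y=\max_{t\le T,s,a}\log W_t(s,a)$ has mean at most $\log(SAT)$. By \eqref{eq:few}, each time counted by $V$ has $V_t(y_k)\le2A(2H^2Z/\gamma^2+Y)$, and it raises $V_t(y_k)$ by one. Hence
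\[
V\le S\big(1+2A(2H^2Z/\gamma^2+Y)\big),
\]
and Lemmas~\ref{lem:lik} and~\ref{lem:episodes} complete the proof.
\end{proof}

\end{document}
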